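\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumitem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Hb}{H_{\mathrm{b}}}
\newcommand{\CBAC}{C_{\mathrm{BAC}}}
\newcommand{\dLDP}{\delta^{\mathrm{LDP}}_{\mu}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\begin{document}

\title{On the Conversion Rules for\\ Local Mutual-Information Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local mutual-information privacy (LMIP) limits the number of bits that a
mechanism discloses about its input, whereas local differential privacy
(LDP) limits how well two inputs can be told apart. Ngo, \"Ostman, and
Graell i Amat gave rules for converting each guarantee into the other. We
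give a simpler, self-contained proof of their theorem. The passage from LDP
to LMIP, which relied on the convexity of relative entropy and on its
integral representation by hockey-stick divergences, reduces to one
derivative and the inequality $\ln(1+u)\le u$. The same argument yields a
stronger conclusion: the leakage in nats is at most the area under the LDP
curve. This improves the original rule by a factor of up to two, and no
other weighting of the curve does better.
\end{abstract}

\section{Introduction}

In federated learning and analytics, clients contribute data to a server
that they may not trust. They protect themselves by randomizing what they
send. Since this protection can be measured in several ways, it is useful to
know what a guarantee of one kind is worth in terms of another.

Local differential privacy (LDP)~\cite{Kas11,Duc13} compares the output
distributions of any two inputs through a multiplicative parameter $\eps$
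and an additive parameter $\delta$. Context-independent local
mutual-information privacy (CI-LMIP) instead bounds the mutual information
between input and output, uniformly over the data distribution. Cuff and
Yu~\cite{Cuf16} related the centralized versions of these notions. Building
on their work, Ngo, \"Ostman, and Graell i Amat~\cite[Thm.~1]{Ngo24} found
the best LDP curve implied by CI-LMIP, and bounded the CI-LMIP parameter by
a weighted integral of the LDP curve.

The first conversion is a short reduction to binary channels. The analytic
work lies in the second, which passes through the Kullback-Leibler (KL)
divergence. As in~\cite{Cuf16}, convexity bounds the mutual information by
KL divergences between pairs of output distributions. Each of these is then
written as a sum of two integrals of hockey-stick divergences, one for each
order of the pair. In~\cite{Ngo24}, this representation is derived from a
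formula for the moment-generating function of the privacy
loss~\cite{Bal18}. It also appears in~\cite{Sas16}, and it can be proved
more directly from Taylor's formula, by treating likelihood ratios above and
below one separately; see~\cite{Hia26}. A short proof that covers quantum
states is given in~\cite{Yoe26}. These alternatives shorten one step but
leave the overall route in place.

In this paper, we prove~\cite[Thm.~1]{Ngo24} without pairwise KL
divergences, and hence without their convexity or their integral
representation. We raise every transition probability below a level $t$ to
$t$, and differentiate the expression for the mutual information with
respect to $t$. The LDP constraint then appears after a change of variable.
The resulting bound is smaller than the original one, and we show that its
weight is optimal. For the other conversion, we keep the binary reduction
of~\cite{Cuf16,Ngo24} and derive the capacity formula that it needs, with no
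ordering of the crossover probabilities.

\subsubsection*{Notation}
Random variables are uppercase, their values are lowercase, and sets are
calligraphic. The logarithms $\log$ and $\ln$ have bases $2$ and $e$, and
$0\ln 0=0$. We write $(u)_+=\max\{u,0\}$, $\Ber(p)$ for the Bernoulli
distribution, and $\Hb(p)$ for its entropy in bits. For a bounded random
variable $Z\ge0$, we set
\[
  \Ent(Z)=\E[Z\ln Z]-\E[Z]\ln\E[Z].
\]

\section{Privacy Notions}

A client holds data $X$ and releases $M(X)$, where the mechanism $M$ is a
Markov kernel. The input and output spaces are arbitrary, except that the
input space has at least two points and its singletons are measurable. We
use the standard definition of mutual information on general
spaces~\cite[Sec.~8.5]{Cov06}:
\begin{equation}
  I(X;Y)=\sup I(U;V), \label{eq:MI}
\end{equation}
where $U$ and $V$ range over the quantizations, i.e., the finite-valued
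measurable functions, of $X$ and $Y$, respectively.

\begin{definition}[CI-LMIP~\cite{Ngo24}]
Fix a family $\mathcal P$ of data distributions. We call $M$ $\mu$-CI-LMIP
if $I(X;M(X))\le\mu$ bits whenever $P_X\in\mathcal P$.
\end{definition}

We take $\mathcal P$ to contain every distribution supported on at most two
points. This is implicit in~\cite{Ngo24}, where $\mathcal P$ stands for all
possible data distributions. Part~(b) of Theorem~\ref{th:main} below does
not use it.

\begin{definition}[LDP~\cite{Kas11,Duc13}]
We call $M$ $(\eps,\delta)$-LDP if all inputs $x,x'$ and all events
$\mathcal E$ obey
\begin{equation}
  \Prob[M(x)\in\mathcal E]-e^{\eps}\,\Prob[M(x')\in\mathcal E]\le\delta.
  \label{eq:LDP}
\end{equation}
\end{definition}

The least such $\delta$, as a function of $\eps$, is the optimal LDP curve
$\bar\delta_M(\eps)$. We write $\bar\mu_M$ for the supremum of $I(X;M(X))$
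over all data distributions.

Our running example is randomized response $R$ on $k\ge2$ symbols with
parameter $a>1$; see, e.g.,~\cite{Kai16}. With $n=a+k-1$, it returns its
input with probability $a/n$ and each other symbol with probability $1/n$.
Only the output $x$ is more likely under input $x$ than under $x'\ne x$, so
\begin{equation}
  \bar\delta_R(\eps)=(a-e^{\eps})_+/n. \label{eq:RRdelta}
\end{equation}
Every input gives the output entropy $\log n-(a/n)\log a$, and a uniform
input gives a uniform output, so
\begin{equation}
  \bar\mu_R=(a/n)\log a-\log(n/k). \label{eq:RRmu}
\end{equation}

\section{Relation Between CI-LMIP and LDP}

The following is~\cite[Thm.~1]{Ngo24}, with part~(b) strengthened.

\begin{theorem}[Conversion rules] \label{th:main}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\mu\ge0$ and $\eps>0$. Every $\mu$-CI-LMIP mechanism is
$(\eps,\dLDP(\eps))$-LDP, where
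\begin{align}
  \dLDP(\eps)={}&\max_{p_0,p_1\in[0,1]}
  \max\{0,\,p_0-e^{\eps}p_1,\,p_1-e^{\eps}p_0\} \notag\\
  &\text{subject to } \CBAC(p_0,1-p_1)\le\mu. \label{eq:delta}
\end{align}
Here $\CBAC(\eps_0,\eps_1)$ denotes the capacity of the binary asymmetric
channel (BAC) that flips input $i$ with probability $\eps_i$. It is zero if
$\eps_0+\eps_1=1$, and otherwise
\begin{multline}
  \CBAC(\eps_0,\eps_1)=
  \frac{\eps_0\Hb(\eps_1)-(1-\eps_1)\Hb(\eps_0)}{1-\eps_0-\eps_1}\\
  +\log\Big(1+2^{\frac{\Hb(\eps_0)-\Hb(\eps_1)}{1-\eps_0-\eps_1}}\Big).
  \label{eq:BAC}
\end{multline}
Moreover, some $\mu$-CI-LMIP mechanism violates $(\eps,\delta)$-LDP for all
$\delta<\dLDP(\eps)$.

\item Let $\delta(\cdot)$ be measurable. A mechanism that is
$(\eps,\delta(\eps))$-LDP for all $\eps>0$ is $\mu$-CI-LMIP with
\begin{equation}
  \mu=\log(e)\int_0^\infty\delta(\eps)\dif\eps, \label{eq:area}
\end{equation}
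and therefore also with
\begin{equation}
  \mu=\log(e)\int_0^\infty(1+e^{-\eps})\,\delta(\eps)\dif\eps.
  \label{eq:old}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~A.
\end{IEEEproof}

Some comments on the relation to~\cite{Ngo24} are in order.
\begin{itemize}
\item The rule stated there is~\eqref{eq:old}. Its term $e^{-\eps}$ comes
from the second integral in the representation of the KL divergence, which
has no counterpart in our proof. For randomized response, the ratio
of~\eqref{eq:old} to~\eqref{eq:area} is $(a-1)\ln a/(a\ln a-a+1)$, which
tends to $2$ as $a\to1$.

\item Formula~\eqref{eq:BAC} is quoted there for
$\eps_0\le\min\{\eps_1,1-\eps_1,1/2\}$ and extended by three symmetries.
These amount to relabeling the inputs, the outputs, or both. We do not need
them, as our derivation covers all parameters at once.

\item We do not treat the context-dependent or Gaussian results
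of~\cite{Ngo24}. We note, however, that the context-dependent analogue of
part~(a), \cite[Thm.~2(a)]{Ngo24}, fails as stated. For $X\sim\Ber(\eta)$
and $M(x)=x$, the leakage is $\mu=\Hb(\eta)$, while
$\Prob[M(X)=0]-e^{\eps}\Prob[M(1)=0]=1-\eta$. That statement and Pinsker's
inequality would bound this difference by $\sqrt{\mu\ln(2)/2}$, which
vanishes as $\eta\to0$.
\end{itemize}

\section{The Optimality of the Area Bound}

Having lowered the weight in~\eqref{eq:old} from $1+e^{-\eps}$ to $1$, we
ask whether another weight could do better, at least for some mechanisms.
The next result, which is not needed for Theorem~\ref{th:main}, says that
none can.

\begin{theorem}[The constant weight is the best weight] \label{th:opt}
Let $w\colon(0,\infty)\to[0,\infty)$ be measurable, and suppose that
$\bar\mu_R\le\log(e)\int_0^\infty w(\eps)\bar\delta_R(\eps)\dif\eps$ for all
$k\ge2$ and $a>1$. Then every mechanism $M$ satisfies
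\[
  \int_0^\infty w(\eps)\,\bar\delta_M(\eps)\dif\eps
  \ge\int_0^\infty\bar\delta_M(\eps)\dif\eps.
\]
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~B.
\end{IEEEproof}

Thus, on optimal LDP curves, \eqref{eq:area} is at least as good as any
valid conversion rule that integrates the curve against a fixed nonnegative
weight.

\section{Conclusions}

We proved the conversion rules between CI-LMIP and LDP from the definitions,
using one-variable calculus. Dropping the intermediate KL divergences both
simplified the passage from LDP to CI-LMIP and sharpened it. The leakage is
bounded by the area under the LDP curve, and randomized response shows that
this weighting cannot be improved.

\section*{Appendix}

Part~(b) of Theorem~\ref{th:main} rests on one inequality.

\begin{lemma} \label{lem}
If $Z$ takes finitely many values in $[0,1]$ and $Z'$ is an independent copy
of $Z$, then
\[
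  \Ent(Z)\le\int_0^\infty\E\big[(Z-e^{\eps}Z')_+\big]\dif\eps.
\]
\end{lemma}
\begin{IEEEproof}
Let $Z_t=\max\{Z,t\}=t+(Z-t)_+$. The function $t\mapsto\Ent(Z_t)$ is
continuous, equals $\Ent(Z)$ at $t=0$, and vanishes for $t\ge1$. At every
$t>0$ that is not a value of $Z$,
\begin{align*}
  -\frac{\mathrm d}{\mathrm dt}\Ent(Z_t)
  &=\Prob[Z<t]\,\big(\ln\E[Z_t]-\ln t\big)\\
  &\le\Prob[Z'<t]\,\frac{\E[(Z-t)_+]}{t},
\end{align*}
by $\ln(1+u)\le u$. Integrating over $t$ and using independence, we get
\[
  \Ent(Z)\le\E\bigg[\int_{Z'}^\infty(Z-t)_+\frac{\mathrm dt}{t}\bigg].
\]
The substitution $t=e^{\eps}Z'$ turns the inner integral into
$\int_0^\infty(Z-e^{\eps}Z')_+\dif\eps$. (If $Z'=0$, the two integrals still
agree: both are infinite for $Z>0$ and zero for $Z=0$.)
\end{IEEEproof}

The closest results known to us are Massart's symmetrized modified
logarithmic Sobolev inequalities~\cite{Mas00},~\cite[Ch.~6]{Bou13}, from
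which we borrow the comparison with an independent copy. One of them gives
$\Ent(Z)\le\E[Z\ln(Z/Z')-Z+Z']$, and Lemma~\ref{lem} says that this
expectation may be restricted to the event $Z>Z'$. Differentiating an
entropy along a path is also a familiar device; for instance,
\cite{Fre23,Yoe26} use an additive shift. We know of no earlier source for
Lemma~\ref{lem} or for~\eqref{eq:area}.

\subsection*{A. Proof of Theorem~\ref{th:main}}

\subsubsection*{1) Part (a)}
By definition, $\CBAC(p_0,1-p_1)$ is the maximum over $\lambda\in[0,1]$ of
\begin{equation}
  \Hb(p)-(1-\lambda)\Hb(p_0)-\lambda\Hb(p_1), \label{eq:gap}
\end{equation}
where $p=(1-\lambda)p_0+\lambda p_1$. Since~\eqref{eq:gap} is continuous in
$(p_0,p_1)$ and vanishes for $p_0=p_1$, the feasible set in~\eqref{eq:delta}
is compact and nonempty. Hence the maximum in~\eqref{eq:delta} is attained.

We use the reduction of~\cite{Cuf16,Ngo24}. Let $M$ be $\mu$-CI-LMIP, fix
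inputs $x_0\ne x_1$ and an event $\mathcal E$, and put
$p_i=\Prob[M(x_i)\in\mathcal E]$. On these two inputs, the indicator of
$M(X)\in\mathcal E$ is the output of a BAC with parameters $(p_0,1-p_1)$. It
is also a quantization of $M(X)$, so~\eqref{eq:MI} gives
$\CBAC(p_0,1-p_1)\le\mu$. Therefore $p_1-e^{\eps}p_0\le\dLDP(\eps)$, which
is~\eqref{eq:LDP}. For equal inputs, \eqref{eq:LDP} is trivial.

For sharpness, let $(p_0,p_1)$ attain~\eqref{eq:delta}. Let $M(x)$ have
distribution $\Ber(p_1)$ at one input $x_1$ and $\Ber(p_0)$ at all others.
Then $I(X;M(X))$ equals~\eqref{eq:gap} with $\lambda=\Prob[X=x_1]$, so $M$
is $\mu$-CI-LMIP. Applying~\eqref{eq:LDP} to the empty event, and to
$\mathcal E=\{1\}$ in both orders, forces $\delta\ge\dLDP(\eps)$.

Finally, \eqref{eq:BAC} follows from the classical chord construction
(cf.~\cite{Sha57}). For $p_0\ne p_1$, let $p\mapsto b+sp$ be the line that
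meets $\Hb$ at $p_0$ and $p_1$, so that
\[
  s=\frac{\Hb(p_1)-\Hb(p_0)}{p_1-p_0},\quad
  b=\frac{p_1\Hb(p_0)-p_0\Hb(p_1)}{p_1-p_0}.
\]
Then~\eqref{eq:gap} equals $\Hb(p)-sp-b$. This strictly concave function of
$p$ vanishes at $p_0$ and $p_1$, so it peaks between them, at its stationary
point $p=1/(1+2^s)$. Its value there is $\log(1+2^{-s})-b$. Setting
$(p_0,p_1)=(\eps_0,1-\eps_1)$ gives~\eqref{eq:BAC}.

\subsubsection*{2) Part (b)}
Fix any $P_X$, let $U$ and $V$ be quantizations of $X$ and $M(X)$, and put
$W(v|u)=\Prob[V=v\,|\,U=u]$ for the values $u$ of positive probability.
Given $u$, $u'$, and $\eps>0$, let $\mathcal E$ be the union of the output
cells $v$ with $W(v|u)>e^{\eps}W(v|u')$. Averaging~\eqref{eq:LDP} over
$x\sim P_{X|U=u}$ and $x'\sim P_{X|U=u'}$ gives
\[
  \sum_v\big(W(v|u)-e^{\eps}W(v|u')\big)_+\le\delta(\eps).
\]
We apply Lemma~\ref{lem} to $Z=W(v|U)$ and $Z'=W(v|U')$, where $U'$ is an
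independent copy of $U$, and sum over $v$:
\[
  \frac{I(U;V)}{\log(e)}=\sum_v\Ent\big(W(v|U)\big)
  \le\int_0^\infty\delta(\eps)\dif\eps.
\]
By~\eqref{eq:MI}, this proves~\eqref{eq:area}. Since $\delta(\eps)\ge0$,
\eqref{eq:old} follows. \hfill\IEEEQED

\subsection*{B. Proof of Theorem~\ref{th:opt}}

Insert~\eqref{eq:RRdelta} and~\eqref{eq:RRmu} into the hypothesis, multiply
by $n/\log(e)$, and let $k\to\infty$. Since $n\ln(n/k)\to a-1$, we obtain,
for all $a>1$,
\begin{align}
  \int_0^\infty w(\eps)(a-e^{\eps})_+\dif\eps
  &\ge a\ln a-a+1\notag\\
  &=\int_0^\infty(a-e^{\eps})_+\dif\eps. \label{eq:hinge}
\end{align}
The left-hand side is at most $a\int_0^\infty w(\eps)\dif\eps$. Dividing by
$a$ and letting $a\to\infty$ thus shows that
$\int_0^\infty w(\eps)\dif\eps=\infty$.

By~\eqref{eq:LDP}, the function $g(\gamma)=\bar\delta_M(\ln\gamma)$ on
$(1,\infty)$ is a supremum of nonincreasing affine functions, with values in
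$[0,1]$. It is therefore convex and nonincreasing, with a limit $c\ge0$ at
infinity. If $c>0$, the left-hand side of the claim is infinite and we are
done. If $c=0$, integrating the second-derivative measure $\nu\ge0$ of $g$
twice from infinity gives
\[
  \bar\delta_M(\eps)=\int_{(1,\infty)}(a-e^{\eps})_+\,\nu(\mathrm da).
\]
The claim follows by integrating~\eqref{eq:hinge} against $\nu$ and using
Tonelli's theorem. \hfill\IEEEQED

\end{document}
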